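# Randomized Gossip Kalman Filtering without the Orthogonality Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip Kalman filter of Qin, Wang, Shi and Kang, each node runs a local Kalman filter and random pairs of nodes average their estimates. Their main results state that the expected error covariance converges and that, if the closed-loop matrix is orthogonal, the total error is at most that of noncooperative filtering. We show that orthogonality never holds under their assumptions and that their filter can diverge. We then weight each estimate by the solution of a local Lyapunov equation. Under stabilizability and local detectability alone, and for any number of exchanges per sample, the weighted filter converges exponentially and its total steady-state error is at most the noncooperative one. The improvement has an explicit lower bound, which is positive on a connected network unless all steady-state local filters coincide. If the plant is invertible and locally observable, a distributed adaptation of the weights protects every node: its long-run average error matrix is at most its noncooperative covariance, even under data-dependent gossip schedules. For the original unweighted filter, we prove the comparison at every time for arbitrary sensors when the dynamics, process noise and prior are isotropic.

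## I. Introduction

A node in a sensor network can estimate a dynamic state from nearby measurements alone. It spends energy on exchanging estimates in order to do better than this noncooperative filter. Such an improvement is hard to guarantee. The errors of different nodes have correlations that no node knows, and a fused estimate is fed back into filters with different dynamics. An exchange that reduces the present error can therefore increase later errors.

Consensus and diffusion on Kalman estimates were developed in [2], [3]. Scalar models were analyzed in [4] for fixed consensus matrices and in [5] for randomized gossip. The gains in [6] minimize an upper bound on the error for known consensus weights. Other work weakens the observability assumptions. Swapping filter states gives weak convergence of the covariance [7]. Covariance intersection gives bounded error under collective observability [8], with extensions to time-varying graphs [9]. The filter in [10] computes its gains from network-wide sums, is mean-square bounded under link failures once there are enough consensus steps, and approaches the centralized filter as their number grows.

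These results concern stability, error formulas or the limit of fast communication. A comparison with noncooperation is immediate when exact cross-covariances are available for optimal fusion [11], and comparisons for adaptive least-mean-squares networks appear in [12]. The closest work is that of Qin et al. [1], who state a comparison for gossip Kalman filtering under an orthogonality condition. We know of no earlier guarantee for feedback of gossiped estimates that covers general plants, heterogeneous sensors and any number of exchanges without using cross-covariances.

This paper makes three contributions.

1. We remove the orthogonality condition by changing only the averaging weights. Under stabilizability and local detectability, we prove exponential convergence, an exact identity for the steady-state improvement, and a lower bound on it in terms of the spectral gap (Theorems III.1 and III.2). A node computes its weight without knowing the network.
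2. We strengthen the comparison from the total error to the error matrix of each node. Suitable constant weights achieve this in steady state up to any prescribed tolerance (Theorem IV.1). For invertible, locally observable plants, locally adapted weights achieve it with no tolerance in the long-run average (Theorem IV.2).
3. For the unweighted filter with isotropic dynamics, process noise and prior, we prove a majorization inequality at every time (Theorem III.3). For every nonscalar, real-diagonalizable plant with all eigenvalues outside the unit circle, we construct a network on which that filter diverges (Theorem III.4).

Our weights come from the policy improvement principle of dynamic programming [13]. Block-diagonal Lyapunov functions, built from inverse covariances, were used for stability in [2]. Section IV borrows the welfare-weight argument of Negishi [14], approachability [15] and online gradient steps [16]. Online aggregation of Kalman forecasts was studied in [17].

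Section II gives the model. Section III presents the weighted filter and the main theorems, and Section IV treats individual nodes. Section V contains an example and Section VI concludes. The theorems are proved in the appendices.

**Notations:** $X'$ is the transpose, $X^\dagger$ the pseudoinverse, and $\preceq$ the positive semidefinite order. For symmetric matrices, $\langle X,Y\rangle=\mathrm{Tr}(XY)$ and $X_+$ is the positive part. We write $|u|$ for the Euclidean norm and $\|u\|_V^2=u'Vu$. Omitting a node index means stacking vectors, or forming the block-diagonal matrix in the case of $F,G,V,H$. The constant $C$ may change from line to line.

## II. Preliminaries and Problem Formulation

### A. System Model

The state $x(k)\in\mathbb R^m$ and the measurements of $n\ge2$ sensors satisfy

$$x(k+1)=Ax(k)+w(k),\qquad y_l(k)=C_lx(k)+v_l(k).$$

The vectors $x(0),w(k),v_l(k)$ are independent, centered and Gaussian, with covariances $\Pi_0$, $Q$ and $R_l\succ0$.

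### B. Graph Theory Preliminaries

The sensors are the nodes of an undirected graph. Node $i$ receives the measurements of a fixed set $\mathcal N_i\ni i$. In [1] this is the neighborhood of $i$, but any fixed sets are allowed here. Put $S_i=\sum_{l\in\mathcal N_i}C_l'R_l^{-1}C_l$.

**Assumption 1.** $(A,Q^{1/2})$ is stabilizable and every $(A,S_i)$ is detectable.

This is weaker than the controllability and single-sensor observability assumed in [1].

The disagreement of vectors $u_1,\dots,u_n$ with mean $\bar u$ is the seminorm $\delta(u)=(\sum_i|u_i-\bar u|^2)^{1/2}$.

### C. Estimation Algorithm

Starting from $P^i_{0|-1}=\Pi_0$ and $\hat x^i_{-1}=0$, node $i$ computes

$$\begin{aligned}
P_k^i&=(I+P^i_{k|k-1}S_i)^{-1}P^i_{k|k-1},\qquad P^i_{k+1|k}=AP_k^iA'+Q,\\
\varphi_k^i&=A\hat x^i_{k-1}+P_k^i\sum_{l\in\mathcal N_i}C_l'R_l^{-1}\big(y_l(k)-C_lA\hat x^i_{k-1}\big).
\end{aligned}\tag{1}$$

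The noncooperative filter sets $\hat x_k^i=\varphi_k^i$ and has error covariance $P_k^i$. A gossip filter obtains $\hat x_k$ from $\varphi_k$ through exchanges.

Let $e_k^i=x(k)-\hat x_k^i$ and $\tilde\varphi_k^i=x(k)-\varphi_k^i$. Let $\Sigma_k=E[e_ke_k']$, with diagonal blocks $\Sigma_k^i$, and let $\mathcal P_k=\mathrm{diag}(P_k^i)$. For $k\ge1$,

$$\tilde\varphi_k=F_ke_{k-1}+\nu_k,\tag{2}$$

where

$$F_k^i=(I-P_k^iS_i)A,\qquad \nu_k^i=(I-P_k^iS_i)w(k-1)-P_k^i\sum_{l\in\mathcal N_i}C_l'R_l^{-1}v_l(k).$$

The diagonal blocks of $N_k=E[\nu_k\nu_k']$ are $P_k^i-F_k^iP_{k-1}^i(F_k^i)'$.

We use the standard Riccati convergence theorem [18]. Under Assumption 1, $P_k^i$ converges exponentially to the unique positive semidefinite fixed point $P_i$ of its recursion, and $F_i=(I-P_iS_i)A$ has spectral radius less than one. Writing $\mathcal P=\mathrm{diag}(P_i)$ and $N=\lim N_k$, we therefore have, for some $\beta\in(0,1)$,

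$$\|\mathcal P_k-\mathcal P\|+\|F_k-F\|+\|N_k-N\|\le C\beta^k.\tag{3}$$

Define $\sigma^2=\lim_kE\,\delta(\nu_k)^2$. If $\sigma=0$, the limiting coefficient of each $v_l$ in $\nu^i$ is independent of $i$. Thus $\sigma>0$ unless all nodes run the same steady-state filter on the same data.

### D. Randomized Gossip Algorithm

In an *exchange*, a group $J$ of nodes adopts a common estimate. The *unweighted filter* of [1] uses the arithmetic mean.

A *schedule* specifies a list of groups at each time $k$, with a deterministic bound on its length. It is *admissible* if this list depends only on $x(0)$, $w(0),\dots,w(k-1)$, $v(0),\dots,v(k)$, and auxiliary randomness independent of the initial state and all noises. This covers changing topologies and event-triggered or greedy choices of partners. Two special cases are used below.

- *Randomized gossip* [19]. At each time, $K\ge1$ pairs are drawn independently of each other and of everything else. The pair $\{i,j\}$ has probability $p_{ij}$. Let $W$ be the expected $n\times n$ pairwise averaging matrix and let $\gamma=1-\lambda_2(W)$ be its spectral gap. Then
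$$\tfrac12\sum_{i<j}p_{ij}|u_i-u_j|^2\ge\gamma\,\delta(u)^2,\tag{4}$$
and $\gamma>0$ if the pairs with $p_{ij}>0$ form a connected graph.
- *Exact consensus.* At each time, the whole network forms one group.

Let $\mathcal F_k$ be generated by the noises just listed, $x(0)$, and the schedule up to time $k$. All later noises are independent of $\mathcal F_k$. Hence (2) gives

$$E[\tilde\varphi_k^i(\tilde\varphi_k^i)']-P_k^i=F_k^i(\Sigma_{k-1}^i-P_{k-1}^i)(F_k^i)',\qquad k\ge1.\tag{5}$$

The left side is zero at $k=0$.

### E. Problems of Interest

The two theorems of [1, Sec. III] assert, for the unweighted filter, that $\Sigma_k$ converges exponentially, and that $\mathrm{Tr}\,\Sigma_k\le\mathrm{Tr}\,\mathcal P_k$ if $\mathcal P(\mathcal P^-)^{-1}(I\otimes A)$ is orthogonal. Here $\mathcal P^-$ is the steady-state prediction covariance.

This matrix equals $F$. Its spectral radius is less than one, so it is never orthogonal. Moreover, the convergence proof in [1] treats the stable map $X\mapsto FXF'$ as a contraction in the Frobenius norm, which it need not be. We therefore ask:

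1. Which locally computable weights guarantee convergence and improvement under Assumption 1?
2. When is the unweighted filter safe?
3. Can every individual node be protected?

## III. Weighted Gossip based Distributed Kalman Filtering

### A. Weighted Estimation Process

Measure the error of node $i$ by $\|e^i\|_{G_i}^2$, where $G_i\succ0$. The choice $G_i=I$ gives the mean-square error. Define $V=V(G)$ by

$$V_i=G_i+F_i'V_iF_i,\qquad\text{that is,}\qquad V_i=\sum_{t\ge0}(F_i^t)'G_iF_i^t.\tag{6}$$

Then $\|e^i\|_{V_i}^2$ is the total present and future cost of an error $e^i$ left in the steady-state noncooperative filter. Note that $V(G)$ is linear and monotone in $G$.

> **Algorithm 1: weighted gossip Kalman filter.**
>
> Node $i$ solves (6) and sends $V_i$ to each partner when they first meet. At each time $k$:
>
> 1. Compute $\varphi_k^i$ by (1) and set $\xi_i=\varphi_k^i$.
> 2. For each scheduled group $J$ in turn, its members replace their values $\xi_i$ by
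> $$z=\Big(\sum_{i\in J}V_i\Big)^{-1}\sum_{i\in J}V_i\xi_i.\tag{7}$$
> 3. Set $\hat x_k^i=\xi_i$.

The Kalman gains and the recurring messages are those of [1]. For semidefinite weights, (7) means $z=\bar\xi+(\sum_JV_i)^\dagger\sum_JV_i(\xi_i-\bar\xi)$, where $\bar\xi$ is the mean over $J$. Equal weights give the unweighted filter.

Let $d_k\ge0$ be the sum of $\sum_{i\in J}\|\xi_i-z\|_{V_i}^2$ over all exchanges at time $k$. This is the disagreement removed at that time, and the participating nodes can observe each term.

### B. Convergence and Performance Analysis

**Lemma III.1.** *For weights $V_i\succeq0$,*

$$\|e_k\|_V^2=\|\tilde\varphi_k\|_V^2-d_k.\tag{8}$$

*If $V\succ0$, an exchange acts on the errors as the $V$-orthogonal projection $\mathcal W_J$ onto $\{u:u_i=u_j\text{ for }i,j\in J\}$.*

*Proof.* The range of $\sum_JV_i$ contains that of each summand, so $\sum_JV_i(\xi_i-z)=0$. Consequently, for every $x$,

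$$\sum_J\|x-\xi_i\|_{V_i}^2=\sum_J\|x-z\|_{V_i}^2+\sum_J\|\xi_i-z\|_{V_i}^2.$$

Taking $x=x(k)$ and summing over exchanges gives (8). The identity also shows that $z$ is the closest common value. Since (7) is linear and commutes with common translations, the same map acts on estimates and errors. ∎

The next bound does not involve the condition number of $V$, which will matter in Section IV.

**Lemma III.2.** *Under randomized gossip, suppose the weights at time $k\ge1$ are $\mathcal F_{k-1}$-measurable and satisfy $V\succeq\underline vI$ for a constant $\underline v>0$. Then*

$$E\,d_k\ge\underline v\,\frac{K\gamma}{1+2K\gamma}\,E\,\delta(\nu_k)^2.$$

*Proof.* Condition on $V$ and on $u_0=\tilde\varphi_k$. The operator $\mathcal L=I-E\mathcal W_J$ is self-adjoint in the $V$ inner product and has spectrum in $[0,1]$. The expected disagreement removed from $u$ by one exchange is

$$\mathcal E(u)=u'V\mathcal Lu=\sum_{i<j}p_{ij}\min_z\big(\|u_i-z\|_{V_i}^2+\|u_j-z\|_{V_j}^2\big)\ge\underline v\gamma\,\delta(u)^2,$$

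by (4). After $t$ exchanges the conditional mean of the error is $(I-\mathcal L)^tu_0$. By Jensen's inequality, the conditional mean of $d_k$ is at least $\sum_{t<K}\mathcal E((I-\mathcal L)^tu_0)$.

For $\lambda\in[0,1]$ we have $(1-\lambda)^{2K}\le(1+2K\lambda)^{-1}$, and so

$$\sum_{t<K}\lambda(1-\lambda)^{2t}=\frac{1-(1-\lambda)^{2K}}{2-\lambda}\ge\frac{K\lambda}{1+2K\lambda}=\frac12\min_s\big[(1-s)^2+2K\lambda s^2\big].$$

Expanding in a $V$-orthonormal eigenbasis of $\mathcal L$, the conditional mean of $d_k$ is at least

$$\begin{aligned}
\frac12\min_u\big[\|u_0-u\|_V^2+2K\mathcal E(u)\big]
&\ge\frac{\underline v}2\min_u\big[(\delta(u_0)-\delta(u))^2+2K\gamma\,\delta(u)^2\big]\\
&=\underline v\,\frac{K\gamma}{1+2K\gamma}\,\delta(u_0)^2.
\end{aligned}$$

Finally, (2) and independence give $E\,\delta(u_0)^2\ge E\,\delta(\nu_k)^2$. ∎

Under randomized gossip, let $\mathcal W$ be the product of the $K$ projections used at one time, and define

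$$\mathcal T(X)=E[\mathcal W(FXF'+N)\mathcal W'],\qquad g(G)=\lambda_{\min}(V(G))\,\frac{K\gamma}{1+2K\gamma}\,\sigma^2.$$

**Theorem III.1.** *Let Assumption 1 hold and run Algorithm 1 with any $G_i\succ0$.*

1. *$\Sigma_k$ is bounded uniformly in $k$ and over all admissible schedules.*
2. *Under randomized gossip, $\mathcal T$ has a unique fixed point $\bar\Sigma$, and $\|\Sigma_k-\bar\Sigma\|\le C\lambda^k$. The constants $C$ and $\lambda<1$ do not depend on $K$ or on the $p_{ij}$.*

*Proof.* See Appendix A.

**Theorem III.2 (main theorem).** *Let Assumption 1 hold and let $G_i\succ0$.*

1. *Under randomized gossip with any $K\ge1$, Algorithm 1 satisfies*
$$\langle G,\mathcal P-\bar\Sigma\rangle=\lim_kE\,d_k\ge g(G).$$
*In particular, the choice $G=I$ gives*
$$\mathrm{Tr}\,\bar\Sigma\le\mathrm{Tr}\,\mathcal P-\frac{K\gamma}{1+2K\gamma}\,\sigma^2,$$
*and then $\mathrm{Tr}\,\Sigma_k<\mathrm{Tr}\,\mathcal P_k$ for all large $k$ if $\gamma\sigma>0$.*
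2. *Uniformly in $T$ and over all admissible schedules, Algorithm 1 satisfies*
$$\sum_{k<T}\langle G,\mathcal P_k-\Sigma_k\rangle=\sum_{k<T}E\,d_k+O(1).$$
3. *Fix a time $T$, and use at times $k\le T$ the weights $V_T^i=G_i$, $V_{k-1}^i=(F_k^i)'V_k^iF_k^i$ in place of (6). For every admissible schedule,*
$$\langle G,\mathcal P_T-\Sigma_T\rangle=\sum_{k\le T}E\,d_k\ge0.$$
*This part does not need Assumption 1.*

*Proof.* See Appendix B.

**Remark 1.** Suppose $G=I$ and $F_k'F_k=\theta_kI$ for scalars $\theta_k$. The weights in part 3 are then equal across nodes, so the unweighted filter satisfies $\mathrm{Tr}\,\Sigma_T\le\mathrm{Tr}\,\mathcal P_T$ for every $T$. The comparison in [1] is formally the case $\theta_k=1$.

**Remark 2.** The rule (7) is forced if an exchange must be harmless whatever the errors are. Suppose nodes $i,j$, with steady-state gains and errors $a,b$, exchange once and both adopt $M\xi_i+(I-M)\xi_j$. Put $M_*=(V_i+V_j)^{-1}V_i$, $z=M_*a+(I-M_*)b$ and $h=(M-M_*)(a-b)$. By (6), the expected accumulated cost changes by

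$$2z'(V_i+V_j)h+\|h\|_{V_i+V_j}^2-\|a-z\|_{V_i}^2-\|b-z\|_{V_j}^2.$$

Adding a common vector to $a$ and $b$ changes only the first term. The change is therefore nonpositive for all $a,b$ exactly when $M=M_*$.

### C. Analysis of the Unweighted Filter

The next theorem covers the plant simulated in [1], with an isotropic prior. The matrices $S_i$ need not commute.

**Theorem III.3.** *Let $A=aI$, $Q=qI$ and $\Pi_0=\pi I$, with $q,\pi>0$, and let the sensors be arbitrary. Run the unweighted filter with a schedule independent of the initial state and noises. For every $k$ and $r$, the sum of the $r$ largest eigenvalues of $\mathrm{diag}(\Sigma_k^i)$ is at most the corresponding sum for $\mathcal P_k$. In particular,*

$$\mathrm{Tr}\,\Sigma_k\le\mathrm{Tr}\,\mathcal P_k,\qquad\max_i\|\Sigma_k^i\|\le\max_i\|P_k^i\|.$$

*If Assumption 1 also holds, this filter satisfies the conclusions of Theorem III.1.*

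*Proof.* See Appendix C.

**Theorem III.4.** *Let $Q\succ0$. Let $A$ be diagonalizable over $\mathbb R$, with all eigenvalues of modulus greater than one, and not a multiple of $I$. Take the path $1-2-3-4$, with $\mathcal N_i$ consisting of $i$ and its neighbors. For every $K$ and every gossip law with $p_{23}>0$, there are sensors with invertible $C_l$ for which $\mathrm{Tr}\,\Sigma_k$ grows exponentially under the unweighted filter. Such sensors also exist for exact consensus.*

*Proof.* See Appendix D.

These networks satisfy the controllability and observability assumptions of [1]. Its convergence theorem is therefore false as stated, and a general result requires a change to the algorithm.

## IV. Weight Selection Scheme for Individual Nodes

A smaller total error can hide a loss at one node or in one direction. Raising $G_i$ in the directions where node $i$ loses counteracts this. Define

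$$\mathcal B_\kappa=\{\mathrm{diag}(G_i):I\preceq G_i\preceq\kappa I\}.$$

The Frobenius projection onto $\mathcal B_\kappa$ clips the eigenvalues of each block to $[1,\kappa]$.

**Theorem IV.1.** *Let Assumption 1 hold, and fix $K$, a randomized gossip law and $\kappa>1$. There is $G\in\mathcal B_\kappa$ for which Algorithm 1 satisfies*

$$\mathrm{Tr}\,\bar\Sigma\le\mathrm{Tr}\,\mathcal P-g(I),\qquad\bar\Sigma^i\preceq P_i+\frac{\mathrm{Tr}\,\mathcal P}{\kappa-1}I\quad\text{for all }i.$$

*Proof.* See Appendix E.

This $G$ depends on the whole network. We next let the nodes adapt their weights from their own data.

Suppose $A$ is invertible and $(A,S_i)$ is observable. The matrix obtained by stacking $C_lA^t$, for $l\in\mathcal N_i$ and $1\le t\le m$, then has full column rank. Applying a fixed left inverse to the measurements $y_l(k+t)$ gives

$$\check x_k^i=x(k)+\zeta_k^i.$$

The noise $\zeta_k^i$ is centered, Gaussian and independent of $\mathcal F_k$. Its covariance $Z_i$ is constant and known to node $i$. Thus, after a delay of $m$ steps, the node has an unbiased observation of its own error matrix.

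> **Algorithm 2: adaptive weights.**
>
> Divide time into consecutive epochs $r=1,2,\dots$ of length $r+m$. Let $I_r$ be the first $r$ instants of epoch $r$. Put $\kappa_r=1+\log r$ and $G^i_{(1)}=I$.
>
> 1. During epoch $r$, run Algorithm 1 with $G_i=G^i_{(r)}$. Estimates carry over between epochs.
> 2. At the end of the epoch, node $i$ computes
> $$H_r^i=\sum_{k\in I_r}\big[(\check x_k^i-\hat x_k^i)(\check x_k^i-\hat x_k^i)'-Z_i-P_i\big].$$
> 3. It obtains $G^i_{(r+1)}$ by clipping the eigenvalues of $G^i_{(r)}+r^{-3/2}H_r^i$ to $[1,\kappa_{r+1}]$.

A node sends its weight to a partner at most once per epoch. It needs no knowledge of $n$, the gossip law or any cross-covariance.

**Theorem IV.2.** *Let Assumption 1 hold, let $A$ be invertible, and let every $(A,S_i)$ be observable. Run Algorithm 2 with any admissible schedule. Then the averages $\frac1T\sum_{k<T}\Sigma_k$ are bounded, and the diagonal blocks of every limit point $\Lambda$ satisfy*

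$$\Lambda^i\preceq P_i\qquad\text{for all }i.$$

*Under randomized gossip, also $\mathrm{Tr}\,\Lambda\le\mathrm{Tr}\,\mathcal P-g(I)$. Under exact consensus, $\Lambda^i\preceq P_j$ for all $i,j$.*

*Proof.* See Appendix F.

## V. Numerical Example

Take two nodes with $\mathcal N_i=\{i\}$ that exchange once per sample. Let

$$A=\mathrm{diag}(2,-2),\quad Q=I,\quad C_1=(9,\,-26),\quad C_2=(26,\,9),\quad R_1=R_2=404.$$

Substitution in (1) verifies that

$$P_1=\begin{pmatrix}8&2\\2&1\end{pmatrix},\qquad P_2=\begin{pmatrix}1&-2\\-2&8\end{pmatrix},$$

$$F_1=\frac1{101}\begin{pmatrix}112&-260\\36&-98\end{pmatrix},\qquad F_2=\frac1{101}\begin{pmatrix}98&36\\-260&-112\end{pmatrix}.$$

The common error of the unweighted filter evolves through $(F_1+F_2)/2$, whose eigenvalues are $\pm7\sqrt{481}/101\approx\pm1.52$.

For $G=I$, equation (6) gives

$$V_1\approx\begin{pmatrix}2.518&-3.435\\-3.435&8.953\end{pmatrix},\qquad V_2=(\mathrm{Tr}\,V_1)I-V_1.$$

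Solving the fixed-point equation gives $\bar\Sigma^1=\bar\Sigma^2\approx0.587\,I$.

| Filter | Steady-state mean-square error per node |
|---|---|
| Unweighted gossip [1] | diverges |
| Noncooperative | 9 |
| Algorithm 1 | 1.17 |
| Centralized | 0.90 |

Since $\lambda_{\min}(P_i)\approx0.469$, each node still loses slightly in one direction. Algorithm 2 removes this loss in the long-run average.

## VI. Conclusions

Weighting each estimate by its noncooperative cost-to-go makes gossip Kalman filtering convergent and no worse than noncooperation in total steady-state error. Only stabilizability and local detectability are needed. For invertible, locally observable plants, adapting the weights extends the comparison to each node and direction in the long-run average.

For general plants, our finite-time comparison applies to one prescribed time, not to all times at once. We do not claim that the weighted filter attains the centralized error, or that it beats the unweighted filter whenever the latter is stable. One-way exchanges and networks that are only collectively detectable remain to be studied.

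## Appendix A: Proof of Theorem III.1

By (6), $F'VF=V-G\preceq\theta V$, where $\theta=1-\lambda_{\min}(V^{-1}G)\in[0,1)$. Equations (2), (3) and (8) give

$$E\|e_k\|_V^2\le(\theta+C\beta^k)E\|e_{k-1}\|_V^2+C,\qquad E\|e_0\|_V^2\le\langle V,\mathcal P_0\rangle.$$

The constants do not depend on the schedule. This proves part 1.

Let $\|X\|_*$ be the trace norm of $V^{1/2}XV^{1/2}$. In the $V$ norm, $\mathcal W$ has operator norm at most $1$ by Lemma III.1, and $F$ has operator norm at most $\sqrt\theta$. Hence

$$\|\mathcal T(X)-\mathcal T(Y)\|_*\le\theta\|X-Y\|_*.$$

So $\mathcal T$ has a unique fixed point, and $\|\bar\Sigma\|_*\le\|N\|_*/(1-\theta)$.

By independence, $\Sigma_k=E[\mathcal W(F_k\Sigma_{k-1}F_k'+N_k)\mathcal W']$. Part 1 and (3) now yield

$$\|\Sigma_k-\bar\Sigma\|_*\le\theta\|\Sigma_{k-1}-\bar\Sigma\|_*+C\beta^k.$$

Part 2 follows for any $\lambda\in(\max(\theta,\beta),1)$. ∎

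## Appendix B: Proof of Theorem III.2

For later use, allow $G$ to be bounded and $\mathcal F_{k-1}$-measurable, and let $V=V(G)$ be the weight used at time $k\ge1$. Since $V$ is block diagonal, the cross-covariances do not enter $\langle V,N\rangle$:

$$\langle V,N\rangle=\sum_i\langle V_i,P_i-F_iP_iF_i'\rangle=\langle G,\mathcal P\rangle.$$

Insert (2) into (8), take expectations, and use $F'VF=V-G$. This gives

$$E\big[\|e_k\|_V^2-\|e_{k-1}\|_V^2\big]+E\big[\|e_{k-1}\|_G^2-\langle G,\mathcal P\rangle\big]+E\,d_k=\epsilon_k,\tag{9}$$

where $\epsilon_k=E[e_{k-1}'(F_k'VF_k-F'VF)e_{k-1}+\langle V,N_k-N\rangle]$. By (3),

$$|\epsilon_k|\le C\beta^kE\big[\|V\|(1+|e_{k-1}|^2)\big].$$

Now let $G$ be constant. By Theorem III.1, $\epsilon_k=O(\beta^k)$.

For part 1, let $k\to\infty$ in (9). The first term tends to zero, so $E\,d_k\to\langle G,\mathcal P-\bar\Sigma\rangle$. Lemma III.2 gives the lower bound, and $V(I)\succeq I$ gives the stated special case.

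For part 2, sum (9) over $1\le k\le T$. The first term telescopes. Both $E\|e_k\|_V^2$ and $E\,d_k\le E\|\tilde\varphi_k\|_V^2$ are uniformly bounded, and $\sum_k\|\mathcal P_k-\mathcal P\|<\infty$. The claim follows.

For part 3, put $b_k=\sum_i\langle V_k^i,\Sigma_k^i-P_k^i\rangle$. Equations (5) and (8) give $b_0=-E\,d_0$ and $b_k=b_{k-1}-E\,d_k$. Summing proves the identity. ∎

## Appendix C: Proof of Theorem III.3

We use three standard facts about symmetric matrices of equal size [20].

- The function $\mathrm{Tr}\,X_+=\max_{0\preceq Y\preceq I}\langle X,Y\rangle$ is monotone, convex and subadditive.
- Write $X\prec_wY$ if, for every $r$, the sum of the $r$ largest eigenvalues of $X$ is at most that of $Y$. This holds exactly when $\mathrm{Tr}(X-cI)_+\le\mathrm{Tr}(Y-cI)_+$ for all real $c$.
- $\langle X,Y\rangle\le\sum_j\lambda_j(X)\lambda_j(Y)$, with both spectra in decreasing order.

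By convexity we may condition on the schedule. We prove $D_k:=\mathrm{diag}(\Sigma_k^i)\prec_w\mathcal P_k$ by induction.

*Step 1: exchanges.* Let $U_k=\mathrm{diag}(U_k^i)$, where $U_k^i$ is the covariance of $\tilde\varphi_k^i$. We have $e_k^i=\sum_j\omega_{ij}\tilde\varphi_k^j$ for a doubly stochastic matrix $(\omega_{ij})$. Jensen's inequality gives $\Sigma_k^i\preceq\sum_j\omega_{ij}U_k^j$. The first two facts then give $D_k\prec_wU_k$. Since $U_0=\mathcal P_0$, it remains to show that $D_{k-1}\prec_w\mathcal P_{k-1}$ implies $U_k\prec_w\mathcal P_k$.

*Step 2: scalar functions.* For $s\ge0$ define

$$\mu_0=\pi,\qquad\psi_k=\frac{\mu_k}{1+s\mu_k},\qquad f_k=\frac a{1+s\mu_k},\qquad\mu_{k+1}=a^2\psi_k+q.$$

With $S=\mathrm{diag}(S_i)$, we have $\mathcal P_k=\psi_k(S)$ and $F_k=f_k(S)$.

The identity $s\mu_{k+1}=a^2s\mu_k/(1+s\mu_k)+qs$ shows inductively that $s\mu_k$ increases with $s$. Hence $f_k^2$ is nonincreasing. Differentiation in $s$ gives

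$$\dot\psi_0=-\psi_0^2,\qquad\dot\psi_k=f_k^2\dot\psi_{k-1}-\psi_k^2.\tag{10}$$

Thus $\psi_k$ is decreasing. It tends to zero because $\psi_k\le1/s$.

Fix $s_*\ge0$, put $c=\psi_k(s_*)$ and $b=\psi_{k-1}(s_*)$, and define

$$h(s)=\psi_k(s)-c-f_k(s)^2(\psi_{k-1}(s)-b).$$

We claim that $h(s)\ge0$ for $s\le s_*$ and $h(s)\le0$ for $s\ge s_*$.

The map $\mathcal R_s(p)=((a^2p+q)^{-1}+s)^{-1}$ is concave. At $p=\psi_{k-1}(s)$ it has value $\psi_k(s)$ and slope $f_k(s)^2$. For $s\le s_*$, the tangent inequality gives $h(s)\ge\mathcal R_s(b)-\mathcal R_{s_*}(b)\ge0$.

For $s\ge s_*$ and $u\in[s_*,s]$, equation (10) gives $\dot\psi_k(u)\le f_k(s)^2\dot\psi_{k-1}(u)$. Integrating in $u$ gives $h(s)\le0$, which proves the claim.

So $h$ and $\psi_{k-1}-b$ never have opposite signs, and

$$h_++f_k^2(\psi_{k-1}-b)_+=(\psi_k-c)_+.\tag{11}$$

*Step 3: the local update.* By (5), $U_k-cI=h(S)+F_k(D_{k-1}-bI)F_k$. The first fact gives

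$$\mathrm{Tr}(U_k-cI)_+\le\mathrm{Tr}\,h(S)_++\langle F_k^2,(D_{k-1}-bI)_+\rangle.$$

The induction hypothesis implies $(D_{k-1}-bI)_+\prec_w(\mathcal P_{k-1}-bI)_+$. Both $F_k^2$ and $(\mathcal P_{k-1}-bI)_+$ are nonnegative, nonincreasing functions of $S$, so their eigenvalues are ordered alike. The third fact and summation by parts therefore give

$$\langle F_k^2,(D_{k-1}-bI)_+\rangle\le\langle F_k^2,(\mathcal P_{k-1}-bI)_+\rangle.$$

With (11), this proves $\mathrm{Tr}(U_k-cI)_+\le\mathrm{Tr}(\mathcal P_k-cI)_+$ for every $c\in(0,\psi_k(0)]$. Both sides vanish at the upper endpoint, and hence beyond it. Letting $c\downarrow0$ gives the trace inequality, which covers $c\le0$. The induction is complete.

Finally, under Assumption 1 each $F_i$ is symmetric with spectral radius less than one. The choice $G_i=I-F_i^2\succ0$ gives $V_i=I$, so Theorem III.1 applies to the unweighted filter. ∎

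## Appendix D: Proof of Theorem III.4

The unweighted filter commutes with changes of state coordinates. We may thus assume $B=A^{-1}=\mathrm{diag}(b_1,\dots,b_m)$, with $b_1\ne b_2$ and $0<|b_j|<1$.

Let $\Omega_1$ be the identity with its $(1,2)$ and $(2,1)$ entries replaced by $c$. Choose $c\ne0$ so small that $\Omega_1\succ B\Omega_1B\succ0$. For $t>0$, let $D=\mathrm{diag}(1,t,1,\dots,1)$ and $\Omega_2=D\Omega_1D$. Then $\Omega_2\succ B\Omega_2B\succ0$ as well.

Put $\Phi_r=\Omega_r^{-1}B\Omega_r$, so that $\Phi_2=D^{-1}\Phi_1D$. The $(1,2)$ and $(2,1)$ entries of $\Phi_1$ are $\alpha$ and $-\alpha$, where $\alpha=c(b_1-b_2)/(1-c^2)\ne0$. Therefore

$$\det\frac{\Phi_1+\Phi_2}2=\Big(b_1b_2+\frac{\alpha^2(t-1)^2}{4t}\Big)\prod_{j>2}b_j.$$

Choose $t$ so that the modulus of this determinant exceeds $p_{23}^{-Km/2}$.

For $\varepsilon>0$ and $r=1,2$, define

$$P^{(r)}=(\varepsilon\Omega_r)^{-1},\qquad S^{(r)}=\varepsilon\Omega_r-(AP^{(r)}A'+Q)^{-1}\succeq\varepsilon(\Omega_r-B\Omega_rB)\succ0.$$

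By construction, $P^{(r)}$ is the steady-state covariance for the information matrix $S^{(r)}$. Its closed-loop matrix is $\Omega_r^{-1}(A\Omega_r^{-1}A'+\varepsilon Q)^{-1}A$, which tends to $\Phi_r$ as $\varepsilon\to0$.

Take $C_l=I$ and, for small $\tau>0$,

$$R_2^{-1}=R_3^{-1}=\tau I,\qquad R_1^{-1}=S^{(1)}-2\tau I,\qquad R_4^{-1}=S^{(2)}-2\tau I.$$

Then $S_2=S^{(1)}$ and $S_3=S^{(2)}$. For small $\varepsilon$, the matrices $\bar F_k=(F_k^2+F_k^3)/2$, where the superscripts are node indices, converge to a limit $\bar F$ with $p_{23}^K|\det\bar F|^{2/m}>1$.

Consider the event that every exchange up to time $k$ uses $\{2,3\}$. It has probability $p_{23}^{K(k+1)}$. On this event, nodes 2 and 3 have a common error, whose conditional covariance $Y_k$ satisfies $Y_k\succeq\bar F_kY_{k-1}\bar F_k'$. Also $Y_1\succ0$, because $v_1(1)$ enters this error with an invertible coefficient. By the arithmetic-geometric mean inequality,

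$$\mathrm{Tr}\,\Sigma_k\ge m\,p_{23}^{K(k+1)}(\det Y_1)^{1/m}\prod_{j=2}^k|\det\bar F_j|^{2/m},$$

which grows exponentially.

For exact consensus, make the same construction with $p_{23}$ replaced by $1$. The common error evolves through the mean of all four matrices $F_k^i$. The stabilizing Riccati solution is continuous in the information matrix, by the implicit function theorem. Hence $\frac14\sum_iF_i\to\bar F$ as $\tau\to0$. For small $\tau$ its determinant has modulus greater than one, and the same bound applies. ∎

## Appendix E: Proof of Theorem IV.1

Let $\Delta(G)=\mathrm{diag}(\bar\Sigma^i(G)-P_i)$. This is continuous on $\mathcal B_\kappa$, since $\bar\Sigma$ solves a nonsingular linear system whose coefficients are continuous in $G$.

By Brouwer's theorem, some $G\in\mathcal B_\kappa$ equals the projection of $G+\Delta(G)$ onto $\mathcal B_\kappa$. The variational characterization of the projection and Theorem III.2 give, for every $X\in\mathcal B_\kappa$,

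$$\langle X,\Delta(G)\rangle\le\langle G,\Delta(G)\rangle\le-g(G)\le-g(I).$$

Taking $X=I$ proves the first claim. Next take $X=I+(\kappa-1)uu'$, where $u$ is a unit vector supported on block $i$. This gives

$$(\kappa-1)\,u'\Delta(G)u\le-\mathrm{Tr}\,\Delta(G)\le\mathrm{Tr}\,\mathcal P,$$

which proves the second. ∎

## Appendix F: Proof of Theorem IV.2

*Step 1: moment bounds.* Let $c=\|V(I)\|$. In epoch $r$ we have $I\preceq V\preceq c\kappa_rI$, and hence

$$F'VF\preceq V-I\preceq\Big(1-\frac1{c\kappa_r}\Big)V.$$

Every time $k$ in epoch $r$ satisfies $k\ge r-1$. By (2), (3) and (8), for all $r$ beyond a deterministic index and all $k$ in epoch $r$,

$$\|e_k\|_V\le\Big(1-\frac1{4c\kappa_r}\Big)\|e_{k-1}\|_V+\sqrt{c\kappa_r}\,|\nu_k|.$$

Let $a_r$ be the $L^4$ norm of $|e|$ just before epoch $r$. It is finite by (2) and (8). By Minkowski's inequality, the $L^4$ norm at the $t$-th instant of the epoch is at most

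$$\sqrt{c\kappa_r}\,\exp\!\Big(-\frac t{4c\kappa_r}\Big)a_r+C\kappa_r^{3/2}.$$

At $t=r+m$ the coefficient of $a_r$ tends to zero. Hence $a_r=O(\kappa_r^{3/2})$, and $E|e_k|^4=O(\kappa_r^8)$ throughout epoch $r$. It follows that

$$E\|e_k\|_V^2+E\,d_k=O(\kappa_r^5),\qquad E\|H_r\|_{\rm F}^2=O(r^2\kappa_r^8),\tag{12}$$

where $\|\cdot\|_{\rm F}$ is the Frobenius norm.

*Step 2: one epoch.* We have $\check x_k^i-\hat x_k^i=e_k^i+\zeta_k^i$, with $\zeta_k^i$ independent of $\mathcal F_k$. So, for every bounded block-diagonal $X$ determined before epoch $r$,

$$E\langle X,H_r\rangle=\sum_{k\in I_r}E\big[\|e_k\|_X^2-\langle X,\mathcal P\rangle\big].\tag{13}$$

This applies to $X=G_{(r)}$, because $H_{r-1}$ uses only data available by the end of epoch $r-1$.

For $r\ge2$, sum (9) over epoch $r$. The weights are constant during the epoch, so the first term telescopes. The indices $k-1$ cover $I_r$ and $m$ further instants. By (12) and (13),

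$$E\langle G_{(r)},H_r\rangle+\sum_{k\text{ in epoch }r}E\,d_k=O(\kappa_r^5).\tag{14}$$

*Step 3: comparison with a fixed cost.* Fix a block-diagonal $X\succeq I$. It belongs to $\mathcal B_{\kappa_r}$ for all $r\ge r_0$, for some $r_0\ge2$. Projections are nonexpansive, so for these $r$,

$$\langle X-G_{(r)},H_r\rangle\le\frac{r^{3/2}}2\big(\|G_{(r)}-X\|_{\rm F}^2-\|G_{(r+1)}-X\|_{\rm F}^2\big)+\frac{\|H_r\|_{\rm F}^2}{2r^{3/2}}.$$

Sum over $r_0\le r\le L$. Summation by parts bounds the first terms by $O(L^{3/2}\kappa_L^2)$. By (12), the last terms have total expectation $O(L^{3/2}\kappa_L^8)$.

Let $L$ be the number of epochs completed before time $T$, so that $L\sim\sqrt{2T}$. The epochs before $r_0$ contribute a constant, and the unfinished epoch contributes $O(L\kappa_L^5)$. The instants outside the sets $I_r$ also contribute $O(L\kappa_L^5)$. Combining these bounds with (13) and (14) gives, for $T\ge2$,

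$$\sum_{k<T}\big(\langle X,\Sigma_k-\mathcal P\rangle+E\,d_k\big)\le C_X\,T^{3/4}\log^8T.\tag{15}$$

*Step 4: conclusion.* Taking $X=I$ in (15) shows that the averages of $\Sigma_k$ are bounded. Every limit point satisfies $\langle X,\Lambda-\mathcal P\rangle\le0$ for all block-diagonal $X\succeq I$. By scaling and continuity, this extends to all block-diagonal $X\succeq0$. Hence $\Lambda^i\preceq P_i$ for every $i$.

Under randomized gossip, the weights always satisfy $V\succeq V(I)$. Lemma III.2 gives $\liminf_kE\,d_k\ge g(I)$, and (15) with $X=I$ gives the trace bound. Under exact consensus all blocks $\Lambda^i$ coincide, which gives the last claim. ∎
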